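# Instance optimality of the neighborhood inequalities for the maximum edge subgraph problem, up to relabeling and logarithmic factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum edge subgraph problem asks for $k$ vertices of an $n$-vertex graph that span as many edges as possible. We compare its standard linear relaxation, strengthened with the $n$ neighborhood inequalities, with arbitrary extended formulations whose constraints depend only on $n$ and $k$. We prove that on every graph with nonnegative edge weights, and for all but a $1/n$ fraction of its vertex labelings, a linear formulation of size $r$ improves the neighborhood bound by a factor of at most $O(\log^8(nr))$. Under the same conditions, a semidefinite formulation improves it by at most $O(\sqrt k\log^8(nr))$. It follows that, up to polylogarithmic factors, the best integrality gap of a linear formulation of quasi-polynomial size is $\min\{k,n/k\}$. For $k=\lfloor\sqrt n\rfloor$, the corresponding semidefinite gap is $n^{1/4}$.

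*Keywords:* Polyhedral combinatorics, maximum edge subgraph problem, extended formulations, instance optimality

## 1. Introduction

A closely knit group in a social network is seldom a clique, so such groups are usually sought as vertex sets that span many edges. Prescribing the size $k$ of the set gives the *maximum edge subgraph problem* (MESP), also called the densest $k$-subgraph problem. Exact methods for this NP-hard problem rely on upper bounds from convex relaxations. A basic question is therefore which valid inequalities make these bounds substantially better.

Bonomo, Marenco, Saban and Stier-Moses [4] studied this question for a formulation of Billionnet [3], and found five families of facets. Their experiments favored the simplest ones. Adding the $n$ *neighborhood inequalities*, which are the star inequalities of Mehrotra [19], shortened running times considerably. Once a generalization of these inequalities was in use, the other four families did not repay the cost of separating them. This leaves open whether other inequalities, or additional variables, could do much better on some class of graphs.

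In this work we show that no small linear relaxation does much better on any graph, provided that the relaxation is fixed in advance and the vertices are labeled at random. With probability at least $1-1/n$, a linear relaxation with $r$ inequalities, in any number of variables, improves the neighborhood bound by a factor of at most $O(\log^8(nr))$ (Theorem 1). The graph is arbitrary and may carry nonnegative weights. Semidefinite relaxations can gain a further factor of $\sqrt k$, and no more (Theorem 2). Some form of relabeling is necessary, because a single inequality tailored to a labeled graph makes its bound exact.

The study of arbitrary formulations began with Yannakakis [23] and was extended to approximations in [6]. For constraint satisfaction problems, the Sherali–Adams and sum-of-squares hierarchies are known to be essentially optimal among small linear and semidefinite relaxations [9, 17, 18]. Closest in spirit to Theorem 1 is a result of Ghosh and Tulsiani [14]: for a fixed predicate, the gaps of the basic linear relaxation persist in all polynomial-size ones. These results turn a hard instance into a different and larger hard instance, so they compare worst cases. Our comparison takes place on the given instance, even though the underlying alphabet size, about $n/k$, is unbounded.

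For the MESP itself, gaps close to $n^{1/4}$ are known on random graphs for the Sherali–Adams hierarchy [2, 11] and the sum-of-squares hierarchy [15]. They match the $O(n^{1/4+\varepsilon})$-approximation algorithm of [1]. For $k=\lfloor\sqrt n\rfloor$, our theorems imply that the optimal gaps of all relaxations of quasi-polynomial size are $n^{1/2}$ in the linear case and $n^{1/4}$ in the semidefinite case, up to polylogarithmic factors. The linear programs of [1] escape the first bound because their minimum degree constraints depend on the graph and exclude some $k$-sets.

We use the recent technique of Kothari and Lin [16] for smoothing positive semidefinite factorizations. Pelleriti and Pokutta [22] applied that technique to the translates of one system of linear equations, and Section 3.2 is close to their argument. Our main new ingredients are two constructions, in Sections 3.3 and 3.4, that turn an arbitrary fractional point satisfying the neighborhood inequalities into a certificate against all small relaxations.

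Section 2 gives the formulation and states the main theorems. Section 3 proves them, and also treats the exponentially large families of [4]. Section 4 derives the integrality gaps. We close with some open questions, and prove the smoothing lemma in the appendix.

## 2. Integer Programming Formulation and Its Relaxations

Let $V=\{1,\dots,n\}$ and $2\le k<n$. An *instance* is a vector $w$ of nonnegative weights on the unordered pairs of $V$, and a graph is identified with its 0/1 weight vector. Let $\operatorname{opt}(w)$ be the largest weight spanned by $k$ vertices. Logarithms are in base 2, and $c$ denotes a positive absolute constant that may change between statements.

The formulation of [3, 4] maximizes $w\cdot z=\sum_{i<j}w_{ij}z_{ij}$ over the binary vectors $(x,z)$, with $z_{ij}=z_{ji}$, that satisfy

$$\sum_{i\in V}x_i=k,\qquad 0\le z_{ij}\le x_i\le 1\quad (i\ne j). \tag{1}$$

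The convex hull of these vectors is $P(K_n,k)$. The neighborhood inequalities are the case $\Delta=k-1$ of

$$\sum_{j\ne i}z_{ij}\le \Delta\, x_i\qquad(i\in V). \tag{2}$$

For real $1\le\Delta\le k-1$, let $\nu_\Delta(w)$ be the maximum of $w\cdot z$ over the real solutions of (1) and (2). We call $\nu(w):=\nu_{k-1}(w)$ the *neighborhood bound*.

**Definition 1.** *A relaxation is a set $Q$ that contains, for every $k$-set $S\subseteq V$, the point with $x_i=1_{i\in S}$ and $z_{ij}=x_ix_j$. It is linear of size $r$ if it is an affine image of a polyhedron defined by $r$ inequalities and any number of equations. It is semidefinite of size $r$ if it is an affine image of the solution set of a linear matrix inequality of order $r$. Its bound on $w$ is $Q(w):=\sup\{w\cdot z:(x,z)\in Q\}$.*

For a permutation $\pi$ of $V$, define $w^\pi$ by $w^\pi_{\pi(i)\pi(j)}=w_{ij}$. Neither $\operatorname{opt}$ nor $\nu_\Delta$ is affected by this relabeling.

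**Theorem 1.** *Let $Q$ be a linear relaxation of size $r$ and let $w$ be any instance. For at least a $1-1/n$ fraction of the permutations $\pi$,*
$$Q(w^\pi)\ \ge\ \frac{c\,\nu(w)}{\log^8(nr)}.$$

**Theorem 2.** *Let $Q$ be a semidefinite relaxation of size $r$, let $w$ be any instance, and let $1\le\Delta\le k-1$. For at least a $1-1/n$ fraction of the permutations $\pi$,*
$$Q(w^\pi)\ \ge\ \frac{c\,\nu_\Delta(w)}{\sqrt\Delta\,\log^8(nr)}.$$

If the set $Q$ is invariant under relabeling, both bounds hold for $Q(w)$ itself. The extended formulation of $Q$ need not be symmetric for this.

For example, take any $D$-regular graph with $D\ge1$, and let $\Delta=\min\{D,k-1\}$. The point with $x_i=k/n$, and $z_{ij}=k\Delta/(nD)$ on the edges, shows that $\nu_\Delta\ge k\Delta/2$. So, up to the logarithmic factors, a linear relaxation typically cannot certify fewer than $k\Delta$ edges, and a semidefinite one cannot certify fewer than $k\sqrt\Delta$.

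We need some elementary estimates, which parallel the greedy bounds of [13]. Let $W$ be the symmetric matrix of $w$, with zero diagonal. Call a vector *admissible* if it lies in $[0,1]^V$ and its entries sum to at most $k$.

**Lemma 1.** *Let $\beta=12\operatorname{opt}(w)$.*

*(a) We have $a^TWb\le\beta$ for all admissible $a$ and $b$.*

*(b) The $k$ heaviest pairs weigh at most $\beta/2$ in total, and every other pair weighs at most $\beta/(2k)$.*

*(c) We have $\nu(w)\le 6\min\{k,n/k\}\operatorname{opt}(w)$.*

*Proof.* A random $k$-subset of a set with between $k$ and $2k$ vertices contains a given pair with probability at least $1/6$. Hence any set of at most $2k$ vertices spans weight at most $\beta/2$. This gives (b). It also gives (a), because the bilinear form is maximized at 0/1 vectors.

Now let $(x,z)$ satisfy (1) and (2). Then $\sum_{i<j}z_{ij}\le\binom k2$, so (b) gives $w\cdot z\le\beta/2+(k-1)\beta/4\le k\beta/2$. Since $(k/n)\mathbf 1$ is admissible, (a) gives $w\cdot z\le\frac12x^TW\mathbf 1\le n\beta/(2k)$. $\square$

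## 3. Strength of the Neighborhood Inequalities

Put $\ell=\lceil\log n\rceil+1$. If $k<4\ell$, Lemma 1(c) gives $\operatorname{opt}(w)\ge\nu(w)/(24\ell)$. Theorems 1 and 2, and Theorem 3 below, are then immediate. We therefore assume $k\ge4\ell$ throughout this section.

### 3.1. Block Partitions

We first replace a fractional point by one that distributes a unit of mass uniformly over each of $k$ blocks.

**Lemma 2.** *For every $w$ and $1\le\Delta\le k-1$ there are a partition of $V$ into nonempty blocks $V_1,\dots,V_k$ and numbers $y_{ij}=y_{ji}\ge0$, equal to zero inside blocks, with the following properties. If $\xi_i=1/|V_u|$ for $i\in V_u$, then for all $i$ and $v$,*
$$\sum_{j\in V_v}y_{ij}\le\xi_i,\qquad \sum_{j\in V}y_{ij}\le\Delta\xi_i,\qquad w\cdot y\ge\frac{\nu_\Delta(w)}{2(36\ell)^2}. \tag{3}$$

*Proof.* We use a random partition, as in the reduction to label cover of [10]. Let $(x,z)$ attain $\nu_\Delta(w)$. Round each $x_i$ up to the nearest $\bar x_i\in\{1,\frac12,\dots,2^{1-\ell}\}$, so that $\sum_i\bar x_i\le2k+1\le3k$. Color the vertices independently and uniformly with $h=\lfloor k/\ell\rfloor$ colors, noting that $h\ge\max\{4,k/(2\ell)\}$.

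For a color class $K$ and a vertex $i$, consider the sums
$$\sum_{j\in K}\bar x_j\qquad\text{and}\qquad\sum_{j\in K\setminus\{i\}}z_{ij}/\bar x_i .$$
Each has independent terms in $[0,1]$ and mean at most $6\ell$. By the Chernoff bound, each exceeds $36\ell$ with probability at most $2^{-36\ell}$, and there are at most $2n^2$ such sums. By Markov's inequality, with probability at least $1/2$ the monochromatic pairs contribute at most half of $w\cdot z$. Fix a coloring that has this property and in which all the sums are at most $36\ell$.

Group the vertices by color and by the value of $\bar x_i$. This gives at most $h\ell\le k$ nonempty blocks, which we subdivide until there are exactly $k$. The first sum shows that $\xi_i\ge\bar x_i/(36\ell)$. Set $y_{ij}=z_{ij}/(36\ell)^2$ if $i$ and $j$ have different colors, and $y_{ij}=0$ otherwise. The three assertions in (3) follow, respectively, from the second sum, from (2), and from the bound on monochromatic pairs. $\square$

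Fix such a partition, and identify each block with a cyclic group of the same order. An element $\omega$ of $\Gamma=V_1\times\dots\times V_k$ is then a $k$-set, of weight
$$f(\omega)=\sum_{u<v}w_{\omega_u\omega_v}.$$

### 3.2. Witnesses

Expectations over $\Gamma$ are uniform unless stated otherwise. The *support* of a character of $\Gamma$ is the set of coordinates on which it is nontrivial, and its *degree* is the size of the support. A function has degree at most $t$ if its Fourier expansion uses only characters of degree at most $t$. For a matrix-valued function $F$, let $\|F\|_q=(\mathbb E\|F(\omega)\|_{\mathrm F}^q)^{1/q}$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

The noise operator $T_\rho$ averages a function over the following experiment: each coordinate is independently kept with probability $\rho$ and resampled otherwise. It multiplies characters of degree $j$ by $\rho^j$. The next lemma adapts the decomposition of [16] to blocks of arbitrary sizes, and is proved in the appendix.

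**Lemma 3.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $t\ge1$ be an integer, let $\eta=c_0/t$, and let $A$ map $\Gamma$ to real symmetric $m\times m$ matrices with $0\preceq A\preceq I$. Then some real matrix-valued function $R$ of degree at most $t$ satisfies*
$$\|T_\eta A-R^TR\|_2\le4m\cdot4^{-t}.$$

For functions $A,B$ whose values are square matrices of the same order, or scalars, define
$$(A\star B)(\omega)=\mathbb E_s\operatorname{tr}\big(A(s)B(s+\omega)\big)=\sum_\chi\operatorname{tr}\big(\hat A(\bar\chi)\hat B(\chi)\big)\chi(\omega). \tag{4}$$

**Definition 2.** *Let $L$ be a real linear functional on the functions on $\Gamma$, extended linearly to complex functions. Suppose that $L(1)=1$, that $|L(\chi)|\le1$ for every character $\chi$, and that $L$ is nonnegative on nonnegative functions of one coordinate. Then $L$ is*

- *a linear $t$-witness if $L(p^2\star q^2)\ge0$ for all real functions $p,q$ of degree at most $t$;*
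- *a semidefinite $t$-witness if $L(p^2)\ge0$ for all real functions $p$ of degree at most $t$.*

We use the factorization theorem in the following standard form [7, 23]. Consider finitely many affine functions that are nonnegative on a relaxation of size $r$, and finitely many points of that relaxation. Their matrix of values has entries $\operatorname{tr}(A_aB_b)$, with $A_a,B_b$ positive semidefinite of order $m=r+1$. The factors can be taken diagonal if the relaxation is linear.

If the values lie in $[0,1]$, the factors can be rescaled so that the entries are $m\operatorname{tr}(A_aB_b)$ with $0\preceq A_a,B_b\preceq I$; see [8] and [12, Corollary 6.8]. In the diagonal case it suffices to rescale each rank-one term, which keeps the factors diagonal.

**Lemma 4.** *Let $Q$ be a linear (respectively, semidefinite) relaxation of size $r$. Put $t=\lceil3\log(nr)\rceil$ and $\eta=c_0/t$, and let $L$ be a linear (respectively, semidefinite) $t$-witness. Then $Q(w^\pi)\ge\eta^4L(f)/2$ for at least a $1-1/n$ fraction of the permutations $\pi$.*

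*Proof.* Let $b=\eta^4L(f)/2$, which we may assume is positive. For $s\in\Gamma$, let $\pi_s$ be the permutation that translates each block $V_u$ by $s_u$. Call $s$ *bad* if $Q(w^{\pi_s})\le b$, and let $\gamma$ be the fraction of bad elements.

It suffices to prove that $\gamma\le1/n$. Indeed, the same bound then applies to every relabeled copy of $Q$, and $\pi\circ\pi_s$ is uniformly distributed when $\pi$ is.

The $k$-set $s'\in\Gamma$ has weight $f(s'-s)$ in the instance $w^{\pi_s}$. For bad $s$, the factorization theorem therefore gives
$$1-f(s'-s)/b=m\operatorname{tr}\big(A(s)B(s')\big),\qquad 0\preceq A(s),B(s')\preceq I.$$
Put $A(s)=0$ for the remaining $s$. Setting $s'=s+\omega$ and averaging over $s$ yields $\gamma(1-f/b)=m\,(A\star B)$. By (4), it follows that
$$\gamma\,(1-T_{\eta^2}f/b)=m\,(T_\eta A\star T_\eta B). \tag{5}$$

We apply $L$ to both sides. The function $T_{\eta^2}f-\eta^4f$ is a sum of nonnegative functions of at most one coordinate. Hence $L(T_{\eta^2}f)\ge2b$, and the left side of (5) has value at most $-\gamma$.

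For the right side, let $A'$ and $B'$ be the approximations of $T_\eta A$ and $T_\eta B$ given by Lemma 3. In the linear case, we apply the lemma separately to each diagonal entry. In both cases the errors are at most $\delta:=4m\cdot4^{-t}\le1$.

We have $L(A'\star B')\ge0$. In the linear case, this is because $A'\star B'$ is a sum of functions $p^2\star q^2$. In the semidefinite case, write $A'=R_1^TR_1$ and $B'=R_2^TR_2$. Then $(A'\star B')(\omega)=\mathbb E_s\|R_1(s)R_2(s+\omega)^T\|_{\mathrm F}^2$ is a sum of squares of functions of degree at most $t$.

Finally, (4), the bound $|L(\chi)|\le1$ and the Cauchy–Schwarz inequality give $|L(X\star Y)|\le\|X\|_2\|Y\|_2$ for all $X,Y$. Since $\|T_\eta B\|_2\le\sqrt m$ and $\|A'\|_2\le2\sqrt m$, we obtain $L(T_\eta A\star T_\eta B)\ge-3\delta\sqrt m$. As $m\le2r$ and $n\ge3$,
$$\gamma\le12\,m^{5/2}4^{-t}\le68\,n^{-6}\le1/n.\qquad\square$$

### 3.3. Linear Relaxations

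By (3), the restriction of $y$ to $V_u\times V_v$ has row sums at most $1/|V_u|$ and column sums at most $1/|V_v|$. We can therefore increase its entries to obtain a probability distribution $\psi_{uv}$ with uniform marginals.

Let $\mathbb E_{uv}$ denote expectation when $(\omega_u,\omega_v)$ has law $\psi_{uv}$ and the other coordinates are independent and uniform. Define
$$L(F)=\mathbb EF+\varepsilon\sum_{u<v}\big(\mathbb E_{uv}F-\mathbb EF\big),\qquad\varepsilon=\frac1{200t^2}. \tag{6}$$
The point of the next lemma is that $\varepsilon$ depends neither on the number of blocks nor on their sizes.

**Lemma 5.** *The functional (6) is a linear $t$-witness, and $L(f)\ge\varepsilon\,w\cdot y$.*

*Proof.* A nontrivial character has $\mathbb E_{uv}\chi=0$ unless its support is exactly $\{u,v\}$. Hence $|L(\chi)|\le1$, and $L$ agrees with $\mathbb E$ on functions of one coordinate. On functions of $(\omega_u,\omega_v)$ it agrees with $(1-\varepsilon)\mathbb E+\varepsilon\mathbb E_{uv}$, which gives $L(f)\ge\varepsilon\,w\cdot y$.

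It remains to prove that $L(p^2\star q^2)\ge0$. We may assume $\|p\|_2=\|q\|_2=1$, so that $\mathbb E(p^2\star q^2)=1$. Fix a pair $U=\{u,v\}$. For $I\subseteq U$, let $p_I$ be the sum of the Fourier terms of $p$ whose support meets $U$ exactly in $I$. Set
$$\sigma_U(p)=\|p_{\{u\}}\|_2\|p_{\{v\}}\|_2+\|p_U\|_2,$$
and use the same notation for $q$.

**Claim 1:** $\mathbb E_{uv}(p^2\star q^2)-1\ge-47\big(\sigma_U(p)^2+\sigma_U(q)^2\big)$.

Let $s$ be uniform, let $\omega$ independently follow the law that defines $\mathbb E_{uv}$, and put $s'=s+\omega$. Write $\mathbb E'$ for the resulting expectation, with $p$ always evaluated at $s$ and $q$ at $s'$. If any one of $s_u,s_v,s'_u,s'_v$ is deleted, all the remaining coordinates of $(s,s')$ are independent and uniform. In particular,
$$\mathbb E'[p_I^2q_J^2]=\|p_I\|_2^2\|q_J\|_2^2\qquad\text{unless } I=J=U. \tag{7}$$

Expand $p^2q^2$ into the terms $p_Ip_{I'}q_Jq_{J'}$. Unless $I\cup I'=J\cup J'=U$, such a term has the same mean under $\mathbb E'$ as when $s$ and $s'$ are independent. By orthogonality of the parts $p_I$, and of the parts $q_J$, we get
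$$\mathbb E'[p^2q^2]-1=\sum_{I\cup I'=J\cup J'=U}\mathbb E'[p_Ip_{I'}q_Jq_{J'}]-\|p_U\|_2^2\|q_U\|_2^2. \tag{8}$$

The sum has 81 terms. Consider one in which at most two of $I,I',J,J'$ equal $U$. After exchanging $J$ and $J'$ if necessary, neither $(I,J)$ nor $(I',J')$ is $(U,U)$. Apply Cauchy–Schwarz to the factors $p_Iq_J$ and $p_{I'}q_{J'}$. By (7), the term is bounded in absolute value by
$$\|p_I\|_2\|p_{I'}\|_2\|q_J\|_2\|q_{J'}\|_2\le\sigma_U(p)\sigma_U(q).$$

For the other terms, write $\tilde p=p-p_U$ and $\tilde q=q-q_U$. Their integrands add up to
$$p_U^2q_U^2+2\tilde p\,p_Uq_U^2+2\tilde q\,q_Up_U^2\ \ge\ -2\tilde p^{\,2}q_U^2-2\tilde q^{\,2}p_U^2,$$
where we used $a^2/2+2ab\ge-2b^2$ twice. We have $\tilde p^{\,2}\le3\sum_{I\ne U}p_I^2$, and likewise for $\tilde q$. By (7), the mean of the right side is at least $-6\|q_U\|_2^2-6\|p_U\|_2^2$.

Thus (8) is at least $-82\,\sigma_U(p)\sigma_U(q)-6\sigma_U(p)^2-6\sigma_U(q)^2$, which proves the claim.

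**Claim 2:** $\sum_U\sigma_U(p)^2\le2t^2$, and likewise for $q$.

Let $\iota_u$ be the sum of $|\hat p(\chi)|^2$ over the characters whose support contains $u$. The degree bound gives $\sum_u\iota_u\le t$ and $\sum_U\|p_U\|_2^2\le\binom t2$. The claim follows by summing $\sigma_U(p)^2\le2\iota_u\iota_v+2\|p_U\|_2^2$ over all pairs.

Together, the two claims give $L(p^2\star q^2)\ge1-188\,\varepsilon t^2>0$. $\square$

*Proof of Theorem 1.* Apply Lemma 2 with $\Delta=k-1$, and then Lemmas 4 and 5. For a $1-1/n$ fraction of the permutations we obtain $Q(w^\pi)\ge c\,\nu(w)/(t^6\ell^2)$. Both $t$ and $\ell$ are $O(\log(nr))$. $\square$

### 3.4. Semidefinite Relaxations

We now need a functional that is nonnegative on all squares of low degree. We build it as a formal union of independent random stars, with a signed correction on single edges.

The passage from one star to the union imitates Schoenberg's correspondence between conditionally positive and positive definite forms. The correction is controlled by Markov's polynomial inequality, in the manner of the polynomial method [20].

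**Lemma 6.** *For every $t\ge2$ there is a semidefinite $t$-witness $L$ with*
$$L(f)\ge\frac{e^{-11}}{4t^2\sqrt\Delta}\;w\cdot y.$$

*Proof.* A real polynomial $g$ of degree at most $t$ satisfies $|g'(0)|\le2t^2\max_{[0,1]}|g|$, by Markov's polynomial inequality. By the Hahn–Banach theorem, the map $g\mapsto g'(0)$ is represented on these polynomials by a signed measure on $[0,1]$ of total variation at most $2t^2$. Normalizing its absolute value gives a random variable $\tau\in[0,1]$ such that
$$|g'(0)|\le2t^2\,\mathbb E|g(\tau)|\qquad(\deg g\le t). \tag{9}$$

For $i\in V$ and $a\in[0,1]$, let $Y_i(a)\subseteq V$ be the following random set. Independently in each block it takes at most one vertex, and it takes $j$ with probability $a\,y_{ij}/\xi_i$. This is possible by (3). Let $\mu$ be the nonnegative measure on subsets of $V$ obtained by adding:

- mass $2^{-n}$ on every subset;
- mass $\xi_i$ on $\{i\}$, for every $i$;
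- $\xi_i/\Delta$ times the law of $\{i\}\cup Y_i(\tau)$, and $\xi_i/\Delta$ times the law of $Y_i(\tau)$, for every $i$.

Write $\delta_S$ for the unit mass on $S$, and define the signed measure
$$\lambda=\mu+\theta\sum_{i<j}y_{ij}\big(\delta_{\{i,j\}}-\delta_{\{i\}}-\delta_{\{j\}}+\delta_\emptyset\big),\qquad\theta=\frac1{4t^2\sqrt\Delta}.$$
Let $\mathcal P$ be the span of the functions of $S\subseteq V$ that depend only on the intersection of $S$ with at most $t$ blocks.

**Claim 1:** If $p\in\mathcal P$ and $p(\emptyset)=0$, then $\lambda(p^2)\ge2^{-n}\sum_Sp(S)^2$.

Write $p_i=p(\{i\})$ and $d_{ij}=p(\{i,j\})-p_i-p_j$. The functions $g_i(a)=\mathbb E\,p(\{i\}\cup Y_i(a))$ and $h_i(a)=\mathbb E\,p(Y_i(a))$ are polynomials of degree at most $t$, and
$$\xi_ig_i'(0)=\sum_{j\ne i}y_{ij}(d_{ij}+p_j),\qquad \xi_ih_i'(0)=\sum_{j\ne i}y_{ij}p_j.$$
Let $G_i$ and $H_i$ be the root mean squares of $p(\{i\}\cup Y_i(\tau))$ and $p(Y_i(\tau))$. By (9) and Jensen's inequality, $|g_i'(0)|\le2t^2G_i$ and $|h_i'(0)|\le2t^2H_i$.

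Dropping the term $d_{ij}^2$ gives
$$p(\{i,j\})^2-p_i^2-p_j^2\ge p_i(2d_{ij}+p_j)+p_j(2d_{ij}+p_i).$$
Consequently,
$$
\begin{aligned}
(\lambda-\mu)(p^2)&\ge\theta\sum_i\xi_ip_i\big(2g_i'(0)-h_i'(0)\big)\\
&\ge-\sum_i\xi_i|p_i|\,\frac{G_i+H_i/2}{\sqrt\Delta}\ \ge\ -\sum_i\xi_i\Big(p_i^2+\frac{G_i^2+H_i^2}{\Delta}\Big).
\end{aligned}
$$
The last sum is exactly the contribution of the second and third parts of $\mu$ to $\mu(p^2)$. This proves the claim.

**Claim 2:** For every sufficiently large integer $M$, the signed measure $\kappa=\delta_\emptyset+(\lambda-\lambda(1)\delta_\emptyset)/M$ has total mass one and satisfies $\kappa(p^2)\ge0$ for all $p\in\mathcal P$.

Write $p=a+p_0$, where $a$ is constant and $p_0(\emptyset)=0$. Then
$$\kappa(p^2)=a^2+\frac{2a\lambda(p_0)+\lambda(p_0^2)}M,$$
which is nonnegative if $\lambda(p_0)^2\le M\lambda(p_0^2)$. By Claim 1, $\lambda(p_0^2)$ is a positive definite form on a finite-dimensional space. So this condition holds for all $p_0$ once $M$ is large.

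For $S\subseteq V$, let $\omega(S)_u$ be the least vertex of $S\cap V_u$, or a fixed vertex of $V_u$ if this intersection is empty. For $F$ of degree at most $2t$, define
$$L(F)=\sum_{S_1,\dots,S_M}\kappa(S_1)\cdots\kappa(S_M)\,F\big(\omega(S_1\cup\dots\cup S_M)\big).$$
Let $L$ vanish on the characters of larger degree.

**Claim 3:** $L$ is a semidefinite $t$-witness.

Clearly $L(1)=1$. If $p$ has degree at most $t$, then $p(\omega(S_1\cup\dots\cup S_M))$ belongs to $\mathcal P^{\otimes M}$. A tensor power of a positive semidefinite form is positive semidefinite, so Claim 2 gives $L(p^2)\ge0$. In particular, $L$ is nonnegative on nonnegative functions of one coordinate. A character of degree at most $2t$ is a product of two characters of degree at most $t$, so $|L(\chi)|\le1$ by Cauchy–Schwarz.

**Claim 4:** For large $M$, and $i\in V_u$, $j\in V_v$ with $u\ne v$, we have $L(1_{\omega_u=i,\,\omega_v=j})\ge e^{-11}\theta y_{ij}$.

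The indicator of an event determined by $S\cap(V_u\cup V_v)$ lies in $\mathcal P$ and is its own square. Hence $\kappa$ induces a true probability distribution on this intersection.

The measure $\lambda-\mu$ vanishes on functions of a single block, because $y$ is zero inside blocks. By (3),
$$\lambda(S\cap V_u\neq\emptyset)\le1+1+\frac1\Delta+\frac2\Delta\sum_{j'\in V_u}\sum_{i'\in V}y_{i'j'}\le5,$$
and the same holds for $V_v$. Under $\kappa$, the intersection is therefore empty with probability at least $1-10/M$. It equals $\{i,j\}$ with probability at least $\theta y_{ij}/M$.

Among $M$ independent intersections, the probability that one equals $\{i,j\}$ and all the others are empty is at least $\theta y_{ij}(1-10/M)^{M-1}$. This proves the claim, and summing with the weights $w_{ij}$ proves the lemma. $\square$

*Proof of Theorem 2.* Lemmas 2, 4 and 6 give $Q(w^\pi)\ge c\,\nu_\Delta(w)/(\sqrt\Delta\,t^6\ell^2)$ for a $1-1/n$ fraction of the permutations. $\square$

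### 3.5. Inequalities Supported on Forests

The generalized neighborhood, matching, forest, tree and disjoint matching inequalities of [4] can be exponentially numerous, so Theorem 1 does not directly bound their combined effect. In each of them, however, the edge variables that occur form a forest. Lemma 2 handles all such inequalities, and no relabeling is needed.

**Theorem 3.** *Let $Q_F$ be defined by all valid inequalities for $P(K_n,k)$ whose edge variables with nonzero coefficients form a forest. Then $Q_F(w)\ge c\,\nu(w)/\log^2n$ for every instance $w$.*

*Proof.* Take $\xi$ and $y$ from Lemma 2 with $\Delta=k-1$. It suffices to show that $(\xi,y/32)\in Q_F$. Decreasing edge variables toward zero preserves membership in $P(K_n,k)$. So it is enough to find, for each forest $F$, a random $k$-set that contains each vertex $i$ with probability exactly $\xi_i$ and each edge $ij\in F$ with probability at least $y_{ij}/32$.

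Root the components of $F$. Make each block a *leader* or a *follower* by a fair coin, and condition on these choices. Each leader selects a uniform vertex. If a vertex $j$ lies in a follower and its parent $i$ was selected by a leader, then $j$ becomes a *candidate*, independently with probability $y_{ij}/(4\xi_i)$. A follower with exactly one candidate selects it.

So far, each vertex $j$ of a follower is selected with probability at most $\xi_j/4$. A follower that has not yet selected a vertex can therefore do so in such a way that its overall choice is uniform.

Let $i\in V_u$ be the parent of $j\in V_v$, with $y_{ij}>0$. With probability $y_{ij}/16$, the block $V_u$ is a leader, $V_v$ is a follower and $j$ is a candidate. Given this event, (3) bounds the expected number of other candidates in $V_v$. The children of $i$ contribute at most $1/4$, and the children of vertices outside $V_u$ contribute at most $1/4$. Hence $j$ is selected with conditional probability at least $1/2$. $\square$

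## 4. Integrality Gaps

The *integrality gap* of $Q$ is the supremum of $Q(w)/\operatorname{opt}(w)$ over the nonzero instances. By Theorems 1 and 2, one graph with a weak neighborhood bound yields a large gap for every small relaxation.

**Theorem 4.** *Let $\alpha=\min\{k,n/k\}$.*

*(a) Every linear relaxation of size $r$ has gap at least $c\,\alpha/\log^9(nr)$, even on unweighted graphs. The relaxation (1)–(2) with $\Delta=k-1$ has gap at most $6\alpha$.*

*(b) Every semidefinite relaxation of size $r$ has gap at least $c\sqrt\alpha/\log^9(nr)$, even on unweighted graphs. There is one of size $O(n^3)$ with gap at most $24\sqrt{\max\{k,n/k\}}$.*

*Proof.* Let $\Delta=\min\{k-1,n/k\}\ge\alpha/2$. For the lower bounds we may assume $\Delta\ge100\log n$, since every gap is at least one.

Take a random graph with edge probability $\Delta/(2(n-1))$. The expected degree is $\Delta/2$, and a given $k$-set spans at most $k/4$ edges in expectation. By the Chernoff and union bounds, some outcome has all degrees in $[\Delta/4,\Delta]$ and satisfies $\operatorname{opt}\le6k\log n$. The point with $x_i=k/n$, and $z_{ij}=k/n$ on the edges, gives $\nu\ge\nu_\Delta\ge k\Delta/8$. Theorems 1 and 2 now give both lower bounds. The upper bound in (a) is Lemma 1(c).

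For the upper bound in (b), we express the argument of [13] on walks of length two as a semidefinite relaxation. Put $z_{ii}=x_i$ and $z_i=(z_{ij})_{j\in V}$. To (1)–(2) with $\Delta=k-1$, add symmetric matrix variables $Y^{(i)}$ and the constraints
$$\begin{pmatrix}x_i&z_i^T\\ z_i&Y^{(i)}\end{pmatrix}\succeq0,\qquad Y^{(i)}_{jl}\le z_{jl}\qquad(i,j,l\in V). \tag{10}$$
Every $k$-set satisfies these constraints with $Y^{(i)}_{jl}=x_ix_jx_l$.

Let $(x,z)$ be feasible, let $\beta=12\operatorname{opt}(w)$, and let $T$ consist of the $k$ vertices of largest weighted degree. Obtain $w'$, with matrix $W'$, by setting to zero the $k$ heaviest pairs and all pairs that meet $T$. By Lemma 1, these pairs contribute at most $\beta/2+\mathbf 1_T^TWx\le3\beta/2$ to $w\cdot z$.

The entries of $W'$ are at most $\beta/k$, and its row sums are at most $\mathbf 1_T^TW\mathbf 1/k\le n\beta/k^2$. Thus each column $W'_j$ is $\Theta$ times an admissible vector, where $\Theta=(\beta/k)\max\{1,n/k^2\}$. By (1) and (2), each $z_j$ is $x_j$ times an admissible vector.

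Constraints (10) imply
$$\Big(\sum_jW'_{ij}z_{ij}\Big)^2\le x_i\sum_{j,l}W'_{ij}W'_{il}z_{jl}.$$
Take square roots and sum over $i$. Cauchy–Schwarz and Lemma 1(a) then give
$$(2\,w'\cdot z)^2\le k\sum_j(W'_j)^TW'z_j\le k\sum_j\Theta x_j\beta=\beta^2\max\{k,n/k\}.$$
Hence $w\cdot z\le2\beta\sqrt{\max\{k,n/k\}}$. $\square$

**Corollary 1.** *Let $k=\lfloor\sqrt n\rfloor$. Among relaxations of quasi-polynomial size, the best linear gap is $n^{1/2}$ and the best semidefinite gap is $n^{1/4}$, up to polylogarithmic factors. Lowering either exponent by a fixed $\varepsilon>0$ requires size $2^{\Omega(n^{\varepsilon/9})}$.*

For this value of $k$, the graph in the proof of Theorem 4 has $\nu=\Omega(k^2)$. The relaxation (10) gives the bound $O(k^{3/2}\log n)$ under every labeling. So the factor $\sqrt\Delta$ in Theorem 2 cannot be replaced by a smaller power of $\Delta$.

## 5. Concluding Remarks

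We have shown that, on every instance and for almost every labeling, the $n$ neighborhood inequalities are within a polylogarithmic factor of any linear relaxation of quasi-polynomial size. This is an asymptotic counterpart of the experiments in [4], although our constants are too large to say anything at the sizes tested there.

Theorems 1 and 2 concern relaxations fixed before the labeling is drawn. They cover cutting plane methods that draw their cuts from a fixed pool of $r$ inequalities, and Theorem 3 covers all cuts supported on forests. They do not cover unrestricted cuts that depend on the instance, or branching.

We have not optimized the exponent 8, and it would be interesting to know the true dependence on $\log r$. Our semidefinite bounds also leave a gap when $k$ is far from $\sqrt n$. For $k$ polynomially smaller than $\sqrt n$, the lower bound of [15] for the sum-of-squares hierarchy exceeds the one in Theorem 4(b). Finally, we do not know a graph parameter as simple as $\nu(w)$ that determines the best semidefinite bound on each instance.

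## Appendix A. Proof of Lemma 3

We use a theorem of Bourgain [5]; see also [21, Section 10.4]. There is an absolute constant $C\ge1$ such that, on every finite product probability space, the part $F^{\le t}$ of degree at most $t$ of a real function $F$ satisfies
$$\|F^{\le t}\|_8\le C^t\|F\|_8. \tag{A.1}$$
The same bound holds for matrix-valued $F$. To see this, apply it to $\langle Z,F\rangle$ for a standard Gaussian matrix $Z$, and average the eighth powers over $Z$.

*Proof.* Put $\Lambda=4^6(2C)^4$, $c_0=1/(2\Lambda)$ and $\sigma=1-1/(2t)$, so that $\sigma^t\ge1/2$. For a matrix-valued function $F$ and $a\ge1$, let
$$\mathcal E_a(F)=\sum_\chi a^{\deg\chi}\|\hat F(\chi)\|_{\mathrm F}^2.$$

**Claim 1:** For every $\rho\in[0,1]$ there is $F'$ with $F'^TF'=T_\rho(F^TF)$ and $\mathcal E_\Lambda(F')=\mathcal E_{1-\rho+\rho\Lambda}(F)$.

Let $J$ contain each coordinate independently with probability $\rho$, and let $s\in\Gamma$ be uniform. Define $F'(\omega)$ by stacking the matrices $\sqrt{\Pr(J,s)}\,F(\omega_J,s_{J^c})$ vertically. The first identity is then the definition of $T_\rho$. By Parseval's identity in $s$, a character $\chi$ contributes $\|\hat F(\chi)\|_{\mathrm F}^2\,\mathbb E\Lambda^{|J\cap\operatorname{supp}\chi|}$ to $\mathcal E_\Lambda(F')$. This gives the second identity.

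**Claim 2:** There is $R_*$ with $R_*^TR_*\preceq I$, $\mathcal E_\Lambda(R_*)\le2m$ and $\|T_\eta A-R_*^TR_*\|_2\le\sqrt m\,4^{-t}$.

Following [16], define
$$A_0=A,\qquad F_i=T_\sigma(A_i^{1/2}),\qquad A_{i+1}=T_\sigma A_i-F_i^2.$$
At each point, $A_{i+1}$ is the variance $\mathbb E(X-\mathbb EX)^2$ of a random value $X$ of $A_i^{1/2}$. If $0\preceq X\preceq2^{-i}I$, this variance lies between $0$ and $\mathbb E(X-2^{-i-1}I)^2\preceq4^{-i-1}I$. By induction, $0\preceq A_i\preceq4^{-i}I$.

With $\rho_i=\eta\sigma^{-i-1}\le2\eta$ for $0\le i<t$, unrolling the recursion gives
$$T_\eta A=\sum_{i=0}^{t-1}T_{\rho_i}(F_i^2)+T_{\rho_{t-1}}A_t.$$
The last term is positive semidefinite and has norm at most $\sqrt m\,4^{-t}$. Apply Claim 1 to each of the other terms, and stack the resulting factors to form $R_*$. Then $R_*^TR_*\preceq T_\eta A\preceq I$. Since $1-\rho_i+\rho_i\Lambda\le1+1/t\le\sigma^{-2}$, we also have
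$$\mathcal E_\Lambda(R_*)\le\sum_i\mathcal E_{\sigma^{-2}}(F_i)=\sum_i\|A_i^{1/2}\|_2^2\le2m.$$
This proves the claim.

Now let $R=R_*^{\le t}$ and $H=R_*-R$. Claim 2 gives $\|H\|_2\le\sqrt m\,\Lambda^{-t/2}$. Since $\|R_*\|_8\le\sqrt m$, (A.1) gives $\|H\|_8\le(2C)^t\sqrt m$. By Hölder's inequality,
$$\|H\|_4\le\|H\|_2^{1/3}\|H\|_8^{2/3}\le\sqrt m\,4^{-t}.$$
The values of $R_*$ have operator norm at most one, so
$$\|R_*^TR_*-R^TR\|_2\le2\|H\|_2+\|H\|_4^2\le3m\cdot4^{-t}.$$
Adding the error from Claim 2 completes the proof. $\square$

## References

[1] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *Proceedings of STOC*, 2010. arXiv:1001.2891.

[2] A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, and Y. Zhou. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. In *Proceedings of SODA*, 2012. arXiv:1110.1360.

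[3] A. Billionnet. Different formulations for solving the heaviest $k$-subgraph problem. *Information Systems and Operational Research*, 43(3):171–186, 2005.

[4] F. Bonomo, J. Marenco, D. Saban, and N. E. Stier-Moses. A polyhedral study of the maximum edge subgraph problem. *Discrete Applied Mathematics*, 160(18):2573–2590, 2012.

[5] J. Bourgain. Walsh subspaces of $L^p$-product spaces. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1979–1980.

[6] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40, 2015.

[7] G. Braun, S. Pokutta, and D. Zink. Affine reductions for LPs and SDPs. *Mathematical Programming*, 173, 2019.

[8] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153, 2015.

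[9] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63, 2016.

[10] M. Charikar, M. Hajiaghayi, and H. Karloff. Improved approximation algorithms for label cover problems. *Algorithmica*, 61, 2011.

[11] E. Chlamtáč and P. Manurangsi. Sherali–Adams integrality gaps matching the log-density threshold. arXiv:1804.07842, 2018.

[12] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas. Positive semidefinite rank. *Mathematical Programming*, 153, 2015.

[13] U. Feige, G. Kortsarz, and D. Peleg. The dense $k$-subgraph problem. *Algorithmica*, 29(3):410–421, 2001.

[14] M. Ghosh and M. Tulsiani. From weak to strong LP gaps for all CSPs. arXiv:1608.00497, 2016.

[15] C. Jones, A. Potechin, G. Rajendran, and J. Xu. Sum-of-squares lower bounds for densest $k$-subgraph. In *Proceedings of STOC*, 2023. arXiv:2303.17506.

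[16] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[17] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proceedings of STOC*, 2017.

[18] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015. arXiv:1411.6317.

[19] A. Mehrotra. Cardinality constrained Boolean quadratic polytope. *Discrete Applied Mathematics*, 79:137–154, 1997.

[20] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

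[23] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 1991.
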